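# Exact Critical Differences for Ranking Models under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simultaneous comparison of $n$ models whose estimated scores are jointly Gaussian with arbitrary correlations. Tukey's range test is exact when the scores are independent with equal variances, and its validity under general correlation is an old question. We prove that the test, run with any upper bound on the standard errors of the pairwise differences, is valid for every covariance matrix, every $n$ and every level. This determines the smallest critical difference that is valid under arbitrary dependence. We also obtain pair-specific intervals that agree with the Tukey–Kramer intervals up to second order in the imbalance, and analogous intervals for domain effects and cyclic preferences. These results follow from a comparison theorem for the Gaussian measure of Voronoi cells of lattices. We do not prove the full Tukey–Kramer conjecture, but we establish it for every nondegenerate covariance in the limit of small coverage.

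## 1 Introduction

A leaderboard is usually read through a *critical difference*: one model is declared better than another when its score is higher by more than a fixed amount. This amount should be large enough that all declarations are correct with probability $1-\alpha$. The standard choice is a quantile of the range of $n$ independent Gaussian variables (Tukey, 1953). It underlies the critical difference diagrams used to compare classifiers (Demšar, 2006) and simultaneous confidence intervals for ranks (Al Mohamad et al., 2022).

This calibration is exact when all pairwise differences have the same variance. Model evaluation rarely has that structure. Models are scored on the same items, related models make the same mistakes, and some pairs are compared far more often than others. Whether the range quantile remains valid in such settings is therefore a basic question for leaderboards.

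Let $X\sim N(0,\Sigma)$ be the vector of estimation errors, and let $\sigma_{ij}^2=\operatorname{Var}(X_i-X_j)$. Let $F_n$ be the distribution function of the range of $n$ independent standard Gaussian variables. The generalized Tukey conjecture (Tukey, 1953; Kramer, 1957; Hochberg and Tamhane, 1987) asserts that, for every $\Sigma$ and $q>0$,

$$
\mathbb P\Big(|X_i-X_j|\le \frac{q}{\sqrt2}\,\sigma_{ij}\ \text{ for all } i<j\Big)\ \ge\ F_n(q). \tag{1}
$$

The form of the conjecture that concerns a single critical difference is

$$
\max_{i<j}\sigma_{ij}\le\tau\quad\Longrightarrow\quad \mathbb P\Big(\max_iX_i-\min_iX_i\le \frac{q\tau}{\sqrt2}\Big)\ \ge\ F_n(q). \tag{2}
$$

To our knowledge, no proof of either statement has been published for general $\Sigma$ and more than four models.

In this paper we prove (2) for all $n$, $\Sigma$ and $q$. We deduce it from the stronger inequality

$$
\mathbb P\Big(|X_i-X_j|\le \frac{q}{\sqrt2}\cdot\frac{\tau^2+\sigma_{ij}^2}{2\tau}\ \text{ for all } i<j\Big)\ \ge\ F_n(q), \tag{3}
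$$

which holds for every $\tau>0$ with no condition on $\Sigma$. Inequality (3) is (1) with the square root of the variance replaced by its tangent line at $\tau^2$.

The difficulty is that the $\binom n2$ differences are linearly dependent, so product inequalities cannot be sharp. We address this by adding constraints. We impose a bound on every integer contrast of the scores, and thereby shrink the event in (3) to a linear image of the Voronoi cell of a lattice. Nothing is lost in the balanced case. Every facet of the smaller event has a center of symmetry, which lets us determine the sign of each facet's contribution to a Gaussian interpolation.

### 1.1 Motivating Applications

The first application is the comparison of classifiers when only a bound on their disagreement is available.

**Example 1.1 (Shared Test Set).** Suppose $n$ classifiers are scored on the same $m$ items, and any two disagree with probability at most $\delta\le1/2$. Small disagreement is common in practice (Mania et al., 2019). We show that the smallest asymptotically valid critical difference is exactly $F_n^{-1}(1-\alpha)\sqrt{\delta/(2m)}$.

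When the standard errors vary across pairs, the widths should vary with them.

**Example 1.2 (Pairwise Preferences).** In a Bradley–Terry model on a fixed connected comparison graph, the estimated scores are asymptotically Gaussian. Here $\sigma_{ij}^2$ is the effective resistance between $i$ and $j$ in the graph weighted by Fisher information. Inequality (3) gives closed-form simultaneous intervals for every such graph.

The same question arises for contrasts that involve more than two scores.

**Example 1.3 (Domain Effects and Cycles).** Consider a table of scores with one row per model and one column per domain. The gaps between models are the same in all domains if and only if every alternating sum around a cycle of cells vanishes. Similarly, pairwise log-odds follow a Bradley–Terry model if and only if they sum to zero around every cycle of the comparison graph. We give simultaneous intervals for all these cycle sums under arbitrary dependence.

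### 1.2 Major Contributions

- We prove (2) and (3) for every covariance matrix, number of models and level. In particular, Tukey's critical difference is exactly optimal when only a common bound on the standard errors is known.
- We prove a Gaussian comparison theorem for the Voronoi cell of any lattice. It extends (2) and (3) to a general class of contrast systems that includes Example 1.3.
- Toward (1), we show that it holds after multiplying $q$ by $\cosh(\frac12\log\rho)$, where $\rho$ is the ratio of the largest to the smallest standard error. We also show that it holds unchanged for each nondegenerate covariance when $q$ is small enough.

The full conjecture (1) would require $\tau$ in (3) to depend on the pair. We do not prove this.

### 1.3 Literature Review

Hayter (1984) proves (1) for independent scores with unequal variances. Hayter (1989) extends this to variances of the form $\sigma_{ij}^2=a_i+a_j$. Brown (1984) proves (1) for three arbitrarily correlated scores, and Seo and Nishiyama (2006) report a proof for four. These are the closest earlier results. Each restricts either the covariance or the number of models.

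The closed-form bounds available for general covariance do not give (2). The inequality of Šidák (1967) treats the differences as independent, so it is conservative even in the balanced case. Hochberg (1974) gives a range-based procedure whose widths depend on a square root of the whole covariance matrix. Anderson's theorem gives (2) if $\tau^2$ is at least twice the largest eigenvalue of the centered covariance, but that quantity can be $n/2$ times $\max\sigma_{ij}^2$. The Sudakov–Fernique inequality (Fernique, 1975) compares expected ranges, which does not control the level of a test exactly.

Much recent work on ranks uses resampling or general multiplicity corrections; see Mogstad et al. (2024), Neuhof and Benjamini (2026), and Khosravi and Huo (2026). When the covariance is known or well estimated, an exact critical value can be simulated. Our results need only upper bounds on variances, and they identify the least favorable dependence.

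Several ingredients of our proof are classical. Interpolation between covariances goes back to Slepian (1962). Šidák (1968) and Jogdeo (1970) differentiate the Gaussian measure of a box along such paths, and the use of Anderson's theorem to determine the sign of the derivative comes from that line of work. The central symmetry of Voronoi facets is standard (Conway and Sloane, 1999), and Bacher et al. (1997) describe the Voronoi cells of lattices of flows. Regev and Stephens-Davidowitz (2024) differentiate the Gaussian measure of a Voronoi cell as the lattice is deformed. In our argument, the metric defining the cell differs from that of the Gaussian measure, and the two move at different speeds.

### 1.4 Paper Organization

Section 2 sets up the model and the contrast systems. Section 3 describes the intervals and the ranking procedure. Section 4 states the results, and Section 5 compares critical values numerically. Complete proofs are in the appendices.

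### 1.5 Notations

We write $[n]=\{1,\dots,n\}$ and $\operatorname{range}(x)=\max_ix_i-\min_ix_i$. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $e_i$ is the $i$-th coordinate vector. For a symmetric operator $A$, let $A[\lambda]=\langle\lambda,A\lambda\rangle$. The centered Gaussian measure with covariance $R\succeq0$ is $\gamma_R$, and $\varphi_R$ is its density when $R\succ0$. Throughout, $Z$ is a standard Gaussian vector.

## 2 Model and Problem Formulation

### 2.1 Estimated scores

We observe $\widehat\theta=\theta^*+X$, where $\theta^*\in\mathbb R^N$ is unknown and $X$ has covariance $\Sigma$. For a contrast $\lambda\in\mathbb R^N$, write $v_\lambda=\Sigma[\lambda]$ for the variance of $\langle\lambda,\widehat\theta\rangle$.

### 2.2 Contrast systems

The contrasts of interest form a nonzero subspace $H\subseteq\mathbb R^N$. A nonzero vector of $H$ is *elementary* if its support is minimal under inclusion among the nonzero vectors of $H$. The subspace is *regular* if every elementary vector is a multiple of a vector with entries in $\{0,1,-1\}$. We call the elementary vectors with such entries *circuits*, and denote the set of circuits by $\mathcal C$.

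For pairwise comparisons, $N=n$ and $H=\{x:\sum_ix_i=0\}$. This subspace is regular, and its circuits are the vectors $e_i-e_j$.

The space of circulations on an oriented graph is also regular. The support of a nonzero circulation has no vertex of degree one, so it contains a cycle. The circuits are therefore the signed indicators of cycles. Tables with zero row and column sums are the circulations on a complete bipartite graph, so this covers both parts of Example 1.3.

### 2.3 Reference distribution

Define

$$
T(x)=\max_{\lambda\in\mathcal C}\frac{\langle\lambda,x\rangle}{\|\lambda\|_1},\qquad F_H(a)=\mathbb P\big(T(Z)\le a\big).
$$

The function $F_H$ does not depend on $\Sigma$. For pairwise comparisons, $T(x)=\operatorname{range}(x)/2$ and $F_H(a)=F_n(2a)$. Our goal is to calibrate intervals by $F_H$ alone, so that they are valid for every $\Sigma$ and exact for independent errors of equal variance.

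## 3 Method

### 3.1 Simultaneous Intervals

Fix a scale $s>0$ before seeing $\widehat\theta$, and let $a=F_H^{-1}(1-\alpha)$. For each circuit $\lambda$, we estimate $\langle\lambda,\theta^*\rangle$ by the interval

$$
\langle\lambda,\widehat\theta\rangle\ \pm\ \frac a2\Big(s\|\lambda\|_1+\frac{v_\lambda}{s}\Big). \tag{4}
$$

The width increases with $v_\lambda$, so any upper bound on the variance may be used in its place. For pairwise comparisons, taking $a=q/2$ and $s=\tau/\sqrt2$ gives the widths in (3).

### 3.2 Confidence Statements for Ranking

Algorithm 1 turns the pairwise intervals into a partial order and intervals for the ranks.

> **Algorithm 1: Ranking under arbitrary dependence**
>
> **Input:** scores $\widehat\theta$, bounds $\bar\sigma_{ij}\ge\sigma_{ij}$ with $\bar\sigma_{ij}>0$, and a level $\alpha$.
>
> 1. Set $q=F_n^{-1}(1-\alpha)$ and $\tau=(\min_{i<j}\bar\sigma_{ij}\cdot\max_{i<j}\bar\sigma_{ij})^{1/2}$.
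> 2. Declare $i\succ j$ whenever $\widehat\theta_i-\widehat\theta_j>q(\tau^2+\bar\sigma_{ij}^2)/(2\sqrt2\,\tau)$.
> 3. Take the transitive closure of $\succ$.
>
> **Output:** the order $\succ$, and the rank interval $[\,1+\#\{j:j\succ i\},\ n-\#\{j:i\succ j\}\,]$ for each model $i$.

The relation has no cycles because it respects the order of $\widehat\theta$. When all the bounds equal $\tau$, the algorithm uses the single critical difference $q\tau/\sqrt2$.

## 4 Theory

### 4.1 Assumptions

**Assumption 4.1 (Gaussian Errors).** The error is $X\sim N(0,\Sigma)$, where $\Sigma$ is any positive semidefinite matrix.

**Assumption 4.2 (Regular Contrasts).** The subspace $H$ is regular.

**Remark.** Suppose $\Sigma=\eta^2\Sigma_0$ with $\eta$ unknown. Let $\widehat\eta$ be independent of $X$, with $\widehat\eta/\eta$ having a known law. Conditioning on $\widehat\eta$ shows that Theorem 4.2 and Corollary 4.3 extend to the studentized statistics.

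### 4.2 Comparison Theorem for Voronoi Cells

Let $\Lambda$ be a lattice of full rank in a finite-dimensional Euclidean space $H$. For a positive definite operator $S$ on $H$, define

$$
V(S)=\Big\{x\in H:\ \langle\lambda,x\rangle\le\tfrac12S[\lambda]\ \text{ for all }\lambda\in\Lambda\Big\}.
$$

Thus $V(I)$ is the Voronoi cell of $\Lambda$. More generally, $S^{-1}V(S)$ is its Voronoi cell for the norm $S[\cdot]^{1/2}$. For $\lambda\neq0$, write

$$
F_\lambda(S)=\big\{x\in V(S):\langle\lambda,x\rangle=\tfrac12S[\lambda]\big\}.
$$

**Theorem 4.1.** *For every lattice $\Lambda$ and every positive semidefinite operator $R$ on $H$,*

$$
\gamma_R\Big(V\Big(\frac{I+R}{2}\Big)\Big)\ \ge\ \gamma_I\big(V(I)\big).
$$

*The inequality is strict if $R[\lambda]\ne\|\lambda\|^2$ for some $\lambda$ such that $F_\lambda(I)$ is a facet of $V(I)$.*

*Proof Sketch.* We move the covariance along $R_t=I+t(R-I)$ and the cell along $S_t=(I+R_t)/2$. The derivative of $G(t)=\gamma_{R_t}(V(S_t))$ is a sum over facets, and each term depends on the Gaussian barycenter of its facet. The facet with normal $\lambda$ is symmetric about $S_t\lambda/2$. Anderson's theorem bounds the barycenter in the direction of this center, which is exactly the direction appearing in the derivative. This yields

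$$
tG'(t)\ \ge\ \sum_\lambda p_\lambda(t)\,\frac{(R_t[\lambda]-S_t[\lambda])^2}{2R_t[\lambda]}
$$

with weights $p_\lambda(t)\ge0$. The full proof is in Appendix A.1. ∎

### 4.3 Validity of the Simultaneous Intervals

We apply Theorem 4.1 to the integer points of the contrast space.

**Theorem 4.2.** *Under Assumptions 4.1 and 4.2, for all $a,s>0$,*

$$
\mathbb P\Big(|\langle\lambda,X\rangle|\le\frac a2\Big(s\|\lambda\|_1+\frac{v_\lambda}s\Big)\ \text{ for all }\lambda\in\mathcal C\Big)\ \ge\ F_H(a).
$$

*In particular, if $v_\lambda\le s^2\|\lambda\|_1$ for every circuit, then $T(X)$ is stochastically at most $sT(Z)$.*

**Corollary 4.3.** *Under Assumption 4.1, inequality (3) holds for all $n\ge2$ and $q,\tau>0$. Equality holds if and only if $\sigma_{ij}=\tau$ for all $i<j$. With probability at least $1-\alpha$, every relation $i\succ j$ returned by Algorithm 1 satisfies $\theta_i^*>\theta_j^*$.*

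Both results are proved in Appendix A.2.

### 4.4 Optimality of the Critical Difference

The next theorem settles (2) and gives the exact constant in Example 1.1.

**Theorem 4.4.** *Let $n\ge2$ and $q>0$.*

*(a) For every $\tau>0$,*

$$
\min_{\Sigma:\ \max_{i<j}\sigma_{ij}\le\tau}\ \mathbb P\big(\operatorname{range}(X)\le q\tau/\sqrt2\big)=F_n(q).
$$

*(b) For $0<\delta\le1/2$, let $\mathcal P_\delta$ be the set of laws of $Y\in\{0,1\}^n$ such that $\mathbb P(Y_i\ne Y_j)\le\delta$ for all $i,j$. Let $\theta^*=\mathbb EY$, and let $\widehat\theta$ be the average of $m$ independent copies of $Y$. Then*

$$
\lim_{m\to\infty}\ \inf_{P\in\mathcal P_\delta}\ \mathbb P\Big(\operatorname{range}(\widehat\theta-\theta^*)\le q\sqrt{\delta/(2m)}\Big)=F_n(q).
$$

The proof is in Appendix A.3. In both parts, the extreme value is attained by independent models with equal true scores. For such models every declaration is wrong, so no smaller critical difference controls the ranking error.

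**Remark.** Part (a) depends on the choice of the reference vector. Smaller standard errors do not in general give a stochastically smaller range. For example, let $W=(-\xi,0,\xi)$ with $\xi\sim N(0,1)$, and let $X=Z/\sqrt2$ in $\mathbb R^3$. The standard errors are $1,1,2$ for $W$ and $1,1,1$ for $X$. Yet as $u\to0$, $\mathbb P(\operatorname{range}(W)\le u)$ has order $u$, while $\mathbb P(\operatorname{range}(X)\le u)$ has order $u^2$.

### 4.5 Consequences for the Tukey–Kramer Intervals

Write $P_\Sigma(q)$ for the left-hand side of (1).

**Theorem 4.5.** *Suppose Assumption 4.1 holds and all $\sigma_{ij}$ are positive. Let $\rho=\max_{i<j}\sigma_{ij}/\min_{i<j}\sigma_{ij}$.*

*(a) For all $q>0$, we have $P_\Sigma(\kappa q)\ge F_n(q)$, where $\kappa=\cosh(\tfrac12\log\rho)$.*

*(b) Suppose every nonzero contrast with zero sum has positive variance, and $\rho>1$. Then*

$$
\lim_{q\downarrow0}\frac{P_\Sigma(q)}{F_n(q)}>1.
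$$

The proof is in Appendix A.4. As $\rho\to1$, the factor in part (a) is $1+(\log\rho)^2/8+O((\log\rho)^4)$. Part (b) concerns coverage near zero. It supports the conjecture but gives no guarantee at conventional levels.

## 5 Numerical Results

The table gives the half-width of the intervals, in standard errors, at $\alpha=0.05$. For Algorithm 1 with $\bar\sigma_{ij}=\sigma_{ij}$, we report the largest value over all pairs, which is $\kappa q/\sqrt2$. The entries are computed from tabulated normal and range quantiles.

| $n$ | Algorithm 1, $\rho=1$ | Algorithm 1, $\rho=1.2$ | Algorithm 1, $\rho=1.5$ | Šidák |
|---|---|---|---|---|
| 5 | 2.73 | 2.74 | 2.78 | 2.80 |
| 10 | 3.16 | 3.18 | 3.23 | 3.25 |
| 20 | 3.54 | 3.56 | 3.62 | 3.64 |

The column $\rho=1$ is the value conjectured in (1). By Theorem 4.4, it is also the optimal multiplier of a common bound on the standard errors, whatever their true ratio. With standard errors that differ by 20%, the pair-specific intervals are within 0.5% of the conjectured width. At $\rho=1.5$, every interval is still shorter than Šidák's in these examples. For strongly unequal standard errors the tangent bound becomes wide, and Šidák's bound is preferable for the extreme pairs.

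## A Proof of Theorems in Section 4

Integrals over subsets of a hyperplane are taken with respect to surface measure $dA$. When $\dim H=1$, this is counting measure. The lemmas used below are proved in Appendix B.

### A.1 Proof of Theorem 4.1

For $t\in[0,1]$, put

$$
R_t=I+t(R-I),\qquad S_t=\frac{I+R_t}{2},\qquad G(t)=\gamma_{R_t}(V(S_t)).
$$

Then $R_t\succ0$ for $t<1$, and $\frac12I\preceq S_t\preceq(1+\|R\|)I$ for all $t$. By Lemma B.1, a single finite set $L\subset\Lambda$ defines all the polytopes $V(S_t)$. For $\lambda\in L$ and $t<1$, let

$$
p_\lambda(t)=\frac1{\|\lambda\|}\int_{F_\lambda(S_t)}\varphi_{R_t}\,dA.
$$

By Lemma B.3, each $p_\lambda$ is continuous on $[0,1)$. The same lemma shows that $G$ is continuously differentiable there, with

$$
G'(t)=\sum_{\lambda\in L}\frac1{\|\lambda\|}\int_{F_\lambda(S_t)}\Big(\tfrac12\dot S_t[\lambda]-\tfrac12\langle\lambda,\dot R_tR_t^{-1}x\rangle\Big)\varphi_{R_t}(x)\,dA. \tag{5}
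$$

The path satisfies

$$
t\dot R_t=R_t-I=2(R_t-S_t),\qquad t\dot S_t=R_t-S_t.
$$

On $F_\lambda(S_t)$ we have $\langle\lambda,x\rangle=\frac12S_t[\lambda]$. Hence $t$ times the bracket in (5) equals

$$
\begin{aligned}
&\tfrac12\big(R_t[\lambda]-S_t[\lambda]\big)-\langle\lambda,x\rangle+\langle S_t\lambda,R_t^{-1}x\rangle\\
&\qquad=\tfrac12R_t[\lambda]-S_t[\lambda]+\langle S_t\lambda,R_t^{-1}x\rangle .
\end{aligned}
$$

Lemma B.4 bounds the integral of the last term from below. For $0<t<1$, we obtain

$$
\begin{aligned}
tG'(t)&\ge\sum_{\lambda\in L}p_\lambda(t)\Big(\tfrac12R_t[\lambda]-S_t[\lambda]+\frac{S_t[\lambda]^2}{2R_t[\lambda]}\Big)\\
&=\sum_{\lambda\in L}p_\lambda(t)\,\frac{(R_t[\lambda]-S_t[\lambda])^2}{2R_t[\lambda]}\ \ge\ 0.
\end{aligned} \tag{6}
$$

So $G$ is nondecreasing on $[0,1)$.

It remains to pass to $t=1$, where $R$ may be singular. Let $W\sim\gamma_R$ be independent of $Z$, and put $W_t=\sqrt t\,W+\sqrt{1-t}\,Z$, which has law $\gamma_{R_t}$. If $W\notin V(S_1)$, then $W$ strictly violates one constraint. In that case $W_t\notin V(S_t)$ for all $t$ close to 1. Fatou's lemma gives

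$$
G(1)\ge\limsup_{t\uparrow1}G(t)\ge G(0).
$$

For strictness, suppose $F_\lambda(I)$ is a facet and $R[\lambda]\ne\|\lambda\|^2$. The hyperplane $\langle\lambda,x\rangle=\|\lambda\|^2/2$ determines $\lambda$, so $\lambda\in L$. Since $p_\lambda(0)>0$, we have $p_\lambda(t)>0$ for small $t$. Moreover,

$$
R_t[\lambda]-S_t[\lambda]=\tfrac t2\big(R[\lambda]-\|\lambda\|^2\big)\neq0 \qquad (t>0).
$$

By (6), $G'(t)>0$ for small $t>0$, and therefore $G(1)>G(0)$. ∎

### A.2 Proof of Theorem 4.2 and Corollary 4.3

Let $\Pi$ be the orthogonal projection onto $H$. Apply Theorem 4.1 with $\Lambda=2a(\mathbb Z^N\cap H)$, and with $R$ the covariance of $\Pi X/s$. Since $T(\Pi Z)=T(Z)$, Lemma B.2 gives $\gamma_I(V(I))=F_H(a)$. Therefore

$$
\mathbb P\big(\Pi X/s\in V((I+R)/2)\big)\ge F_H(a).
$$

Let $\lambda$ be a circuit, so that $\|\lambda\|^2=\|\lambda\|_1$ and $R[\lambda]=v_\lambda/s^2$. On the event above, the constraints for $\pm2a\lambda$ read

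$$
\frac{2a}{s}\,|\langle\lambda,X\rangle|\le a^2\Big(\|\lambda\|_1+\frac{v_\lambda}{s^2}\Big).
$$

This proves the first claim of Theorem 4.2. If $v_\lambda\le s^2\|\lambda\|_1$, the resulting bound on $|\langle\lambda,X\rangle|$ is at most $as\|\lambda\|_1$. Thus $\mathbb P(T(X)\le as)\ge F_H(a)$ for all $a>0$, which is the second claim.

For the corollary, take the zero-sum subspace, $a=q/2$ and $s=\tau/\sqrt2$. This gives (3).

If all $\sigma_{ij}$ equal $\tau$, then polarization shows that the differences of $X$ have the same joint law as those of $\tau Z/\sqrt2$. So equality holds. If instead $\sigma_{ij}\ne\tau$ for some pair, let $\lambda=q(e_i-e_j)$. This vector defines a facet of $V(I)=\{x\in H:\operatorname{range}(x)\le q\}$, and

$$
R[\lambda]=2q^2\sigma_{ij}^2/\tau^2\ne2q^2=\|\lambda\|^2.
$$

The inequality is then strict by Theorem 4.1.

Finally, on the event in (3), every relation declared in step 2 of Algorithm 1 is correct. The same then holds for the transitive closure. ∎

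### A.3 Proof of Theorem 4.4

(a) If $\sigma_{ij}\le\tau$, then $(\tau^2+\sigma_{ij}^2)/(2\tau)\le\tau$. The lower bound follows from (3), and it is attained at $\Sigma=\tau^2I/2$.

(b) Take any sequence of laws $P_m\in\mathcal P_\delta$. Their covariance matrices are bounded, so every subsequence has a further subsequence along which they converge to some $\Sigma$. Under each law,

$$
\operatorname{Var}(Y_i-Y_j)\le\mathbb P(Y_i\ne Y_j)\le\delta.
$$

Hence the limit satisfies $\sigma_{ij}^2\le\delta$.

The summands are bounded, so the Lindeberg central limit theorem applies along this subsequence. It shows that $\sqrt m(\widehat\theta-\theta^*)$ converges in distribution to $X\sim N(0,\Sigma)$. The boundary of $\{x:\operatorname{range}(x)\le q\sqrt{\delta/2}\}$ lies in finitely many hyperplanes that avoid the origin. It is therefore null for any centered Gaussian law, even a singular one. By part (a) with $\tau=\sqrt\delta$, the coverage converges to a value at least $F_n(q)$. This proves the lower bound for the limit inferior.

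For the upper bound, let $Y_1,\dots,Y_n$ be independent Bernoulli variables with parameter $p$ satisfying $2p(1-p)=\delta$. This law belongs to $\mathcal P_\delta$ and has covariance $\delta I/2$. Its coverage converges to $F_n(q)$. ∎

### A.4 Proof of Theorem 4.5

(a) Let $\tau$ be the geometric mean of the smallest and largest standard errors. Then $\sigma_{ij}/\tau\in[\rho^{-1/2},\rho^{1/2}]$, so

$$
\frac{\tau^2+\sigma_{ij}^2}{2\tau}=\frac{\sigma_{ij}}2\Big(\frac{\tau}{\sigma_{ij}}+\frac{\sigma_{ij}}{\tau}\Big)\le\kappa\,\sigma_{ij}.
$$

The claim follows from (3).

(b) Let $H$ be the zero-sum subspace and $\Lambda=\mathbb Z^n\cap H$. Let $R\succ0$ be the covariance of $\Pi X$ on $H$, and define

$$
K=\{x\in H:|x_i-x_j|\le\sigma_{ij}/\sqrt2\ \text{ for all } i<j\}.
$$

Then $P_\Sigma(q)=\gamma_R(qK)$, and Lemma B.2 gives $F_n(q)=\gamma_I(qV(I))$. By continuity of the densities at the origin,

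$$
\lim_{q\downarrow0}\frac{P_\Sigma(q)}{F_n(q)}=\frac{\operatorname{vol}K}{(\det R)^{1/2}\operatorname{vol}V(I)}. \tag{7}
$$

Put $S=R^{1/2}$. Both $S^{-1}V(S)$ and $V(I)$ are Voronoi cells of $\Lambda$ for Euclidean norms. Each tiles $H$ under translation by $\Lambda$, so they have the same volume. The denominator in (7) is therefore $\operatorname{vol}V(S)$.

For $\lambda=e_i-e_j$, the Cauchy–Schwarz inequality gives

$$
\tfrac12S[\lambda]\le\tfrac12\|\lambda\|\,\|S\lambda\|=\sigma_{ij}/\sqrt2. \tag{8}
$$

Hence $V(S)\subseteq K$, and the limit in (7) is at least 1.

Suppose the limit equals 1. The two convex bodies then coincide. For $\lambda=e_i-e_j$, the point $x=R\lambda/(\sqrt2\,\sigma_{ij})$ belongs to $K$, by the Cauchy–Schwarz inequality for the form $R$. It also satisfies $\langle\lambda,x\rangle=\sigma_{ij}/\sqrt2$. Since $x\in V(S)$, equality must hold in (8).

It follows that every $e_i-e_j$ is an eigenvector of $S$. Two such vectors that share an index are not orthogonal, so they have the same eigenvalue. Thus $S$ is a multiple of the identity and $\rho=1$, a contradiction. ∎

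## B Proof of Technical Lemmas

### B.1 Auxiliary Lemmas for Voronoi Cells

A nonzero lattice vector is *primitive* if it is not $k$ times a lattice vector for an integer $k\ge2$. Distinct primitive vectors point in distinct directions.

**Lemma B.1 (Finiteness and Symmetry).** *Let $0<c_1\le c_2$. There is a finite set $L=-L$ of primitive vectors spanning $H$ such that, whenever $c_1I\preceq S\preceq c_2I$,*

$$
V(S)=\{x:\langle\lambda,x\rangle\le\tfrac12S[\lambda]\ \text{ for all }\lambda\in L\}.
$$

*Moreover, each $F_\lambda(S)$ is invariant under the map $x\mapsto S\lambda-x$.*

*Proof.* Fix a basis of $\Lambda$. The constraints for the basis vectors and their negatives confine $x$ to a ball, whose radius $r$ depends only on the basis and $c_2$. On this ball, every constraint with $\|\lambda\|\ge2r/c_1$ holds automatically. For an integer $k\ge2$, the constraint for $k\lambda$ follows from the one for $\lambda$. We may therefore let $L$ consist of the basis vectors, their negatives, and all primitive vectors of norm less than $2r/c_1$.

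For the symmetry, let $x\in F_\lambda(S)$ and $\mu\in\Lambda$. Since $\lambda-\mu\in\Lambda$,

$$
\begin{aligned}
\langle\mu,S\lambda-x\rangle&=\langle\mu,S\lambda\rangle-\langle\lambda,x\rangle+\langle\lambda-\mu,x\rangle\\
&\le\langle\mu,S\lambda\rangle-\tfrac12S[\lambda]+\tfrac12S[\lambda-\mu]=\tfrac12S[\mu].
\end{aligned}
$$

Equality holds for $\mu=\lambda$, so $S\lambda-x\in F_\lambda(S)$. ∎

**Lemma B.2 (Cell of a Regular Subspace).** *Let $H$ be regular and $a>0$. Then $\Lambda=2a(\mathbb Z^N\cap H)$ has full rank in $H$, and $V(I)=\{x\in H:T(x)\le a\}$.*

*Proof.* We first show that every extreme point $y$ of $B=\{y\in H:\|y\|_1\le1\}$ is elementary. Clearly $\|y\|_1=1$. Suppose some nonzero $z\in H$ has support strictly inside that of $y$, and put

$$
z'=z-\langle\operatorname{sgn}y,z\rangle\,y.
$$

Then $z'$ is nonzero, is supported in the support of $y$, and satisfies $\langle\operatorname{sgn}y,z'\rangle=0$. For small $\varepsilon>0$, both $y+\varepsilon z'$ and $y-\varepsilon z'$ belong to $B$. This contradicts extremality.

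Thus $B$ is the convex hull of the vectors $\lambda/\|\lambda\|_1$ with $\lambda\in\mathcal C$. In particular, the circuits span $H$, so $\Lambda$ has full rank. It also follows that

$$
\langle y,x\rangle\le\|y\|_1\,T(x)\qquad\text{for all }y\in H. \tag{9}
$$

By definition, $x\in V(I)$ if and only if $\langle k,x\rangle\le a\|k\|^2$ for all $k\in\mathbb Z^N\cap H$. Taking $k$ to be a circuit shows that this implies $T(x)\le a$. Conversely, suppose $T(x)\le a$. For an integer vector $k\in H$, inequality (9) gives $\langle k,x\rangle\le a\|k\|_1\le a\|k\|^2$. ∎

### B.2 Auxiliary Lemmas for Gaussian Measures

**Lemma B.3 (Derivative of the Measure of a Polytope).** *Let $L$ be as in Lemma B.1. For $w\in(0,\infty)^L$, define*

$$
K(w)=\{x:\langle\lambda,x\rangle\le w_\lambda\text{ for all }\lambda\in L\},\qquad K_\lambda(w)=\{x\in K(w):\langle\lambda,x\rangle=w_\lambda\}.
$$

*For $R\succ0$, the integrals $\int_{K_\lambda(w)}\varphi_R\,dA$ are continuous in $(R,w)$, and $\gamma_R(K(w))$ is continuously differentiable. Along any continuously differentiable path,*

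$$
\frac d{dt}\gamma_R(K(w))=\sum_{\lambda\in L}\frac1{\|\lambda\|}\int_{K_\lambda(w)}\Big(\dot w_\lambda-\tfrac12\langle\lambda,\dot RR^{-1}x\rangle\Big)\varphi_R(x)\,dA.
$$

*Proof.* On the hyperplane $\langle\lambda,x\rangle=w_\lambda$, the constraint for $-\lambda$ is strict. Every other constraint has a normal that is not parallel to $\lambda$, so it is tight only on a null subset of this hyperplane. Dominated convergence gives the continuity of the facet integrals.

By Fubini's theorem,

$$
\frac{\partial}{\partial w_\lambda}\gamma_R(K(w))=\frac1{\|\lambda\|}\int_{K_\lambda(w)}\varphi_R\,dA.
$$

Since $K(w)$ is bounded, derivatives in $R$ may be taken under the integral. They are jointly continuous in $(R,w)$, again by dominated convergence. Direct differentiation gives

$$
\begin{aligned}
\frac{d}{dt}\varphi_R(x)&=\tfrac12\Big(\dot R[R^{-1}x]-\operatorname{tr}(\dot RR^{-1})\Big)\varphi_R(x)\\
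&=-\tfrac12\operatorname{div}\big(\varphi_R(x)\,\dot RR^{-1}x\big).
\end{aligned}
$$

The sets $K_\lambda(w)$ cover the boundary of $K(w)$ and overlap only in null sets. The outer unit normal on $K_\lambda(w)$ is $\lambda/\|\lambda\|$. The divergence theorem and the chain rule now give the formula. ∎

The last lemma uses the following case of the theorem of Anderson (1955). *If $Q=-Q$ is a convex subset of a Euclidean space and $\beta$ is a vector in that space, then $u\mapsto\int_{Q+u\beta}e^{-\|z\|^2/2}dz$ is nonincreasing on $[0,\infty)$.*

**Lemma B.4 (Barycenter of a Facet).** *For all $R,S\succ0$ and every nonzero $\lambda\in\Lambda$,*

$$
\int_{F_\lambda(S)}\langle S\lambda,R^{-1}x\rangle\,\varphi_R(x)\,dA\ \ge\ \frac{S[\lambda]^2}{2R[\lambda]}\int_{F_\lambda(S)}\varphi_R(x)\,dA.
$$

*Proof.* We may assume that $F_\lambda(S)$ has positive surface measure. Substitute $y=R^{-1/2}x$, which multiplies surface measure on the hyperplane by a constant. Put

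$$
\nu=R^{1/2}\lambda,\qquad b=\tfrac12R^{-1/2}S\lambda,\qquad b_0=\frac{S[\lambda]}{2R[\lambda]}\,\nu .
$$

The image of the facet lies in the hyperplane $b_0+\nu^\perp$. By Lemma B.1, it is symmetric about $b$. It therefore has the form $b_0+\beta+Q$, where $\beta=b-b_0\in\nu^\perp$ and $Q=-Q$ is a compact convex subset of $\nu^\perp$.

Write $y=b_0+z$ with $z\in Q+\beta$. The density is then proportional to $e^{-\|z\|^2/2}$, and

$$
\langle S\lambda,R^{-1}x\rangle=2\langle b,y\rangle=2\|b_0\|^2+2\langle\beta,z\rangle=\frac{S[\lambda]^2}{2R[\lambda]}+2\langle\beta,z\rangle.
$$

It remains to show that the last term has nonnegative integral. Anderson's theorem in $\nu^\perp$ gives

$$
\int_{Q+\beta}\langle\beta,z\rangle\,e^{-\|z\|^2/2}\,dz=-\frac d{du}\bigg|_{u=1}\int_Qe^{-\|z+u\beta\|^2/2}\,dz\ \ge\ 0. \qquad ∎
$$
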